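# The switching times of the least-action filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least-action estimate of a hidden diffusion minimizes an action built from the observations up to a horizon $T$. We ask how it behaves as $T$ advances. For constant diffusion coefficients, and under a bracket condition, we prove that almost surely, for all $T$ at once, there are at most two least-action paths, each with positive definite second variation. The horizons at which there are two form, locally, a copy of the zero set of Brownian motion. This set has Hausdorff dimension $1/2$ wherever it is non-empty, so the filter cannot jump once without jumping infinitely often. Switching has positive probability exactly when a deterministic functional fails to be convex. We check the hypotheses, and the failure of convexity, for a class of scalar non-linear sensors and for both of the non-linear diffusion examples of Rogers.

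## 1. Introduction.

The problem considered here is to describe the least-action estimate of a hidden diffusion as a process in time. Rogers [17] estimates the hidden path $(X_t)_{t\le T}$ from observations $(Y_t)_{t\le T}$ by minimizing an action, and obtains a Gaussian error for the minimizer from the second variation. There the horizon $T$ is fixed, the data are smoothed by interpolation, and the minimizer is assumed to be unique. A filter, however, must report the end point $\hat X_T$ of the least-action path at every $T$, and the true data are not smooth. What sort of process is $\hat X$?

Two things might happen as $T$ advances. Another path may draw level with the best one, so that the estimate jumps. Or the second variation may degenerate, so that the reported variance is infinite. Ruling these out for each fixed $T$ does not tell us whether they occur at some $T$.

We show in Section 3 that degeneracy never occurs, and that three paths never tie. Each of these events imposes two conditions on the data. This is a borderline case, because a Brownian path can have dimension two. Ties between two paths do occur, and we describe them in Section 4. The difference of the two actions behaves like a Brownian motion, so the filter oscillates between two distant estimates on a Cantor set of times. Section 5 decides which models have ties and treats examples, and Section 6 concludes.

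The estimator goes back to Mortensen [13] and Hijab [12], who derived a differential equation for it on the assumption that the value function is smooth with a non-degenerate minimum. Breiten and Schröder [2] justify this locally, and Allan and Cohen [1] study related control problems with rough data. Competing critical paths appear in [6, 9], and switching between optimal paths of small-noise diffusions in [8]. I know of no earlier description of the filter that continues through its ties. The nearest results concern other models. For the KPZ fixed point, the times with two maximizers have dimension $2/3$, and three maximizers also occur [5, 7]. For the stochastic Burgers equation, Neate and Truman [15] express times of geometric change as zeros of random processes. Our tools include Clark's integration by parts [4], a Poisson-bracket version of the estimation algebra of [3], the pathwise use of roughness in [11], and Lévy's theorem that the planar Brownian path has no area.

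## 2. The setting.

The hidden process $X\in\mathbb R^n$ and the observation $Y\in\mathbb R^s$ solve
$$dY=h(X)\,dt+dB,\qquad dX=b(X)\,dt+\kappa\,dY+\sigma\,dW,\qquad Y_0=0.\tag{1}$$
The Brownian motions $B,W$ and the initial point $X_0$ are independent, and $X_0$ has density $e^{-\varphi}$. The matrices $\kappa,\sigma$ are constant, and $\Sigma=\sigma\sigma^{\top}$ is invertible. We assume throughout that:

- $b,h,\varphi$ are smooth, $b,h$ are Lipschitz, and $\varphi(x)\ge |x|^2/C-C$;
- $h$ is real analytic and not constant;
- the matrix $h'\kappa$ is symmetric, where $h'$ is the Jacobian.

The last condition is automatic in the classical model $\kappa=0$, and also when $s=1$.

On bounded intervals the law of $Y$ is equivalent to Wiener measure, so in the proofs we take $Y$ to be a Brownian motion. *Data* are continuous paths $y$ with $y_0=0$, topologized by locally uniform convergence. The letter $k$ always denotes a smooth such path, and $\partial_k$ is the derivative in the data along $k$.

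For smooth data the action of [17] is
$$\varphi(x_0)+\tfrac12\int_0^T\Big\{|\sigma^{-1}(\dot x-b(x)-\kappa\dot y)|^2+|\dot y-h(x)|^2\Big\}\,dt.\tag{2}$$
Put $u=x-\kappa y$ and $\Theta(u,y)=\int_0^1h(u+r\kappa y)\cdot y\,dr$. The symmetry assumption gives $\nabla_y\Theta=h(u+\kappa y)$. Dropping $\frac12\int|\dot y|^2$ from (2) and integrating by parts, we obtain
$$S_T(u,y)=\varphi(u_0)-\Theta(u_T,y_T)+\int_0^T\Big\{\tfrac12|\sigma^{-1}(\dot u-b(x))|^2+\tfrac12|h(x)|^2+\dot u\cdot\nabla_u\Theta\Big\}\,dt.$$
This makes sense for all data and all $u\in W^{1,2}[0,T]$. We call $x=u+\kappa y$ a *least-action path* if $u$ minimizes $S_T(\cdot,y)$.

By Gronwall's lemma, $S_T\ge\|u\|_{W^{1,2}}^2/C-C$, locally uniformly in $T>0$ and $y$. Also $S_T$ is weakly lower semicontinuous. So least-action paths exist, and the usual compactness argument gives:

**(C)** If $(T_j,y_j)\to(T,y)$ with $T>0$, then least-action paths for $(T_j,y_j)$ converge along a subsequence to a least-action path for $(T,y)$.

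Define the *output* of $u$ by $g(u,y)=h(x)+\kappa^{\top}\Sigma^{-1}(\dot u-b(x))$. Changing the data with $x$ held fixed tilts the action linearly:
$$S_T(u-\kappa k,y+k)=S_T(u,y)-\langle\dot k,g(u,y)\rangle_{L^2}+\tfrac12\|\sigma^{-1}\kappa\dot k\|_{L^2}^2.\tag{3}$$
This follows from (2) for smooth $y$, and by continuity in general.

Write $p=\Sigma^{-1}(\dot u-b(x))$, let $\kappa_j$ be the columns of $\kappa$, and set
$$H_0=\tfrac12p\cdot\Sigma p+p\cdot b-\tfrac12|h|^2,\qquad H_j=h_j+\kappa_j\cdot p,\qquad H=(H_1,\dots,H_s).$$
With the bracket $\{F,G\}=\nabla_pF\cdot\nabla_xG-\nabla_xF\cdot\nabla_pG$, the Euler–Lagrange equations say that, for smooth $G(x,p)$,
$$\boxed{\;dG=\{H_0,G\}\,dt+\sum_j\{H_j,G\}\,dy^j,\qquad p_0=\nabla\varphi(x_0),\qquad p_T=0.\;}\tag{4}$$
In the variables $u$ and $\pi=p+\nabla_u\Theta$ this is an ordinary differential equation, with coefficients smooth in $(u,\pi,y_t)$. That is its meaning for general data. A *shot* is a solution satisfying the condition at time $0$, and it is determined by its starting point $a$. A least-action path is a shot with $p_T=0$.

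Let $\mathcal A$ be the smallest linear space which contains $1,H_1,\dots,H_s$ and is closed under brackets with $H_0,\dots,H_s$. Let $\mathcal A_0$ consist of those members which do not depend on $p$. By the Jacobi identity $\mathcal A$ is a Lie algebra, so
$$G_1,G_2\in\mathcal A_0\quad\Longrightarrow\quad\nabla G_1\cdot\Sigma\nabla G_2=\{\{H_0,G_1\},G_2\}\in\mathcal A_0.\tag{5}$$
The following hypothesis is in force in all three theorems.

**(O)** *There is a discrete subgroup $\mathbb L\subset\mathbb R^n$ such that:*

1. *no non-zero distribution, supported on finitely many points which are distinct modulo $\mathbb L$, annihilates $\mathcal A_0$;*
2. *two different shots with the same data never differ by a fixed element of $\mathbb L$ throughout a time interval.*

When $\mathbb L=\{0\}$ the second part is automatic. Other groups are allowed in order to cover periodic drifts.

**Lemma 1.** *If a least-action path for $(T,y)$ starts at $a^*$, then the derivative of the shooting map $a\mapsto x_t(a)$ is invertible at $a^*$ for every $t\le T$.*

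*Proof.* Suppose that a Jacobi field $\xi=\partial_ax\,\xi_0$ vanishes at $t>0$, and let $\bar\xi$ be $\xi$ cut off at $t$. If $Q$ is the second variation, then $Q(\bar\xi,\chi)=\delta\pi_t\cdot\chi_t$ for all $\chi$, where $\delta\pi=\partial_a\pi\,\xi_0$. Hence $Q(\bar\xi,\bar\xi)=0$. Since $Q\ge0$, it follows that $Q(\bar\xi,\cdot)=0$. So $\delta\pi_t=0$, and $\xi\equiv0$. $\square$

Let $z^*$ be the end point of this path. For $(z,t,y')$ near $(z^*,T,y)$ there is therefore exactly one shot which starts near $a^*$ and has $x_t=z$. Let $\Phi(z,t,y')$ be its action. The first variation and (3) give
$$\nabla\Phi=p_t,\qquad\partial_k\Phi=-\int_0^t\dot k_r\cdot H(x_r,p_r)\,dr.\tag{6}$$
Where the data are smooth,
$$\partial_t\Phi+H_0(z,\nabla\Phi)+H(z,\nabla\Phi)\cdot\dot y=0.\tag{7}$$
Let $F$ be $\Phi$ or any of its $z$-derivatives. The form of (4) in the variables $(u,\pi)$ shows that $F$ and $\partial_kF$ are jointly continuous, and that locally
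$$|F(z,t,y)-F(z,t',y)|\le C\big(|t-t'|+|y_t-y_{t'}|\big).\tag{8}$$

The end point $z^*$ minimizes $\Phi(\cdot,T,y)$. We call the path *regular* if $\nabla^2\Phi(z^*)$ is positive definite, or equivalently if $Q$ is. In that case $V=(\nabla^2\Phi(z^*))^{-1}$ is the covariance at time $T$ of the Gaussian error of [17]. A *simple tie* means that there are exactly two least-action paths, both regular, whose end points satisfy $h(z^1)\ne h(z^2)$.

## 3. Counting the least-action paths.

**Theorem 1.** *Almost surely, for every $T>0$, either there is exactly one least-action path and it is regular, or there is a simple tie.*

We need two lemmas. Call $y$ *rough* if, at each rational $t\ge0$, every point of $\mathbb R^s$ is a limit point of $(y_{t+\delta}-y_t)/\sqrt\delta$ as $\delta\downarrow0$. Brownian paths are rough, by Blumenthal's zero-one law. Adding a smooth path preserves roughness.

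**Lemma 2.** *Let $y$ be rough. Take finitely many different least-action paths for $(T,y)$, with end points $z^i$ and local actions $\Phi^i$. Let $\mathcal D_i$ be linear differential operators evaluated at $z^i$, with $\sum_i\mathcal D_i1=0$. If $\sum_i\mathcal D_i\,\partial_k\Phi^i=0$ for all $k$, then every $\mathcal D_i$ is zero.*

*Proof.* In the $i$th term below, $(x^z,p^z)$ denotes the shot near the $i$th path which ends at $z$. Put
$$\Lambda_tG=\sum_i\mathcal D_i\big[G(x^z_t,p^z_t)\big],$$
and let $\mathcal B$ be the space of smooth $G$ with $\Lambda_tG=0$ for all $t\le T$. It contains $1$, and by (6) it contains $H_1,\dots,H_s$.

For $G\in\mathcal B$ define
$$\Psi(t,\eta)=\sum_i\mathcal D_i\big[G\big(u^z_t+\kappa\eta,\ \pi^z_t-\nabla_u\Theta(u^z_t,\eta)\big)\big].$$
This is $C^1$ in $t$ and smooth in $\eta$. At $\eta=y_t$ it vanishes, and by (4) its derivatives there are
$$\partial_t\Psi=\Lambda_t\{H_0,G\},\qquad\partial_{\eta_j}\Psi=\Lambda_t\{H_j,G\}.$$
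Fix a rational $t<T$ and write $\eta_\delta=y_{t+\delta}-y_t$. Taylor's formula gives
$$0=\delta\,\partial_t\Psi+\nabla_\eta\Psi\cdot\eta_\delta+O(|\eta_\delta|^2)+o(\delta).$$
Letting $\eta_\delta/\sqrt\delta$ tend to an arbitrary vector shows that $\nabla_\eta\Psi=0$. Letting it tend to zero then shows that $\partial_t\Psi=0$. By continuity in $t$, the space $\mathcal B$ is closed under brackets with $H_0,\dots,H_s$. So it contains $\mathcal A$.

By (O2), the times at which two of the paths agree modulo $\mathbb L$ form a closed nowhere dense set. Choose $t$ outside it. On functions of $x$, the functional $\Lambda_t$ is a finitely supported distribution which annihilates $\mathcal A_0$, so it vanishes by (O1). Each map $z\mapsto x^z_t$ is a local diffeomorphism by Lemma 1. Hence each $\mathcal D_i$ is zero. $\square$

**Lemma 3.** *Let $F(w,t,y)$, with $w\in\mathbb R^N$ and values in $\mathbb R^{N+2}$, be defined near a point $(w_0,t_0,y_0)$. Suppose that $F$, $\partial_wF$ and each $\partial_kF$ are continuous, that $F$ satisfies (8), and that the vectors $\partial_kF(w_0,t_0,y_0)$ span $\mathbb R^{N+2}$. Then the point has a neighbourhood $\mathcal U$ such that, almost surely, $F(w,t,Y)\ne0$ whenever $(w,t,Y)\in\mathcal U$. If $t$ is held fixed, the same is true with $w\in\mathbb R^{N+1}$.*

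*Proof.* See Appendix A.

*Proof of Theorem 1.* There are three configurations to exclude. We express each as a zero of a system with two more equations than unknowns.

(a) *A least-action path is not regular.* Then $\nabla^2\Phi$ has a null vector $e$ at $z^*$. Since $z^*$ is a minimum,
$$\nabla\Phi=0,\qquad\nabla^2\Phi\,e=0,\qquad\nabla^3\Phi(e,e,e)=0.$$
Locally we may normalize $e$ to lie in an affine hyperplane not containing $0$. This gives $2n+1$ equations in $2n-1$ unknowns $(z,e)$.

(b) *There are three least-action paths.* Then $\nabla\Phi^i(z^i)=0$ for $i=1,2,3$, and $\Phi^1(z^1)=\Phi^2(z^2)=\Phi^3(z^3)$. These are $3n+2$ equations in $3n$ unknowns.

(c) *There are two, and $h(z^1)=h(z^2)$.* As $h$ is analytic and not constant, such pairs $(z^1,z^2)$ lie on countably many smooth hypersurfaces in $\mathbb R^{2n}$. On each of these, the conditions $\nabla\Phi^1=\nabla\Phi^2=0$ and $\Phi^1=\Phi^2$ are $2n+1$ equations in $2n-1$ unknowns.

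In each case, a non-trivial linear combination of the equations has the form $\sum\mathcal D_i\Phi^i$, with $\sum\mathcal D_i1=0$ and the $\mathcal D_i$ not all zero. At rough data, Lemma 2 therefore supplies the spanning condition of Lemma 3.

Record a configuration by its starting points, its unknowns, its horizon and its data. Nearby configurations are zeros of the same system. So each configuration with rough data has a neighbourhood which almost surely contains no configuration with data $Y$. The space of configurations is a separable metric space, so countably many of these neighbourhoods cover all those with rough data. $\square$

## 4. The switching times.

Let $\mathcal Z\subset(0,\infty)$ be the set of horizons with two least-action paths. For $T\notin\mathcal Z$, let $\hat X_T$ be the end point of the least-action path and $V_T$ its covariance. Put $M_T=\min_uS_T(u,Y)$. For $T\in\mathcal Z$ put $\gamma_T=|h(z^1)-h(z^2)|$, which is positive by Theorem 1.

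**Theorem 2.** *Almost surely the following hold.*

*(i) $\mathcal Z$ is closed in $(0,\infty)$ and has no isolated points. Any open interval which meets $\mathcal Z$ does so in a set of Hausdorff dimension $1/2$.*

*(ii) $\hat X$ is continuous off $\mathcal Z$. At every point of $\mathcal Z$, at least one of its one-sided limits fails to exist.*

*(iii) There is a locally finite measure $dL$ on $(0,\infty)$, without atoms and with support $\mathcal Z$, such that*
$$dM=-h\cdot dY+\tfrac12\big\{|h|^2-\operatorname{tr}(h'\kappa+h'Vh'^{\top})\big\}\,dt-\tfrac12\,dL,\tag{9}$$
*where $h$ and $h'$ are evaluated at $\hat X$.*

*(iv) For $0<t_0<t_1$, let $N_\delta$ be the number of components of $[t_0,t_1]\setminus\mathcal Z$ longer than $\delta$. Then*
$$\lim_{\delta\downarrow0}\sqrt\delta\,N_\delta=\sqrt{\frac2\pi}\int_{t_0}^{t_1}\frac{dL_t}{\gamma_t}.$$

*Proof.* A regular least-action path at horizon $\tau$ is a non-degenerate zero of $a\mapsto p_\tau(a)$, because $\partial_ap_\tau=\nabla^2\Phi\,\partial_ax_\tau$. By the implicit function theorem it continues to a unique *branch* of solutions of (4) for nearby horizons and data. By (C) and Theorem 1, all least-action paths for horizons near $\tau$ lie on the one or two branches issuing from $\tau$.

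It follows that $\mathcal Z$ is closed and that $\hat X$ is continuous off it. Near a point $\tau\in\mathcal Z$, let the two branches have end points $z^i_t$ and actions $m^i_t$, and put $\Delta=m^1-m^2$. Then $M=\min(m^1,m^2)$, and $\mathcal Z$ is the zero set of $\Delta$.

The branches can be produced without looking into the future. Take a rational time $r$ and a rational ball of starting points. If $p_r(a)$ has exactly one zero in the ball, continue it from time $r$ for as long as $\partial_ap_t$ and $\partial_ax_t$ remain invertible and the solution remains bounded. This defines countably many adapted branches, each on a stochastic interval. Every branch in the last paragraph agrees near $\tau$ with one of these, for some $r<\tau$.

The starting point of a branch solves $\pi_t(a)=\nabla_u\Theta(u_t(a),Y_t)$, where $u_t(a)$ and $\pi_t(a)$ are $C^1$ in $t$. So its end point $z$ and action $m$ are locally functions of $(t,Y_t)$ which are $C^1$ in the first variable and smooth in the second. Their derivatives along the path are adapted, and can be read off from (7) and $\nabla\Phi=0$. The pathwise Itô formula [10] gives, with Stratonovich integrals,
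$$dz=b\,dt+\kappa\,dY+Vh'^{\top}\circ(dY-h\,dt),\qquad dm=\tfrac12|h|^2dt-h\circ dY.\tag{10}$$
In Itô form, the second equation is (9) without its last term.

For a pair of branches, therefore,
$$d\Delta=-\big(h(z^1)-h(z^2)\big)\cdot dY+\beta_t\,dt$$
with $\beta$ continuous. Write $\gamma_t=|h(z^1_t)-h(z^2_t)|$, and stop when $\gamma^{-1}$, $\beta$ or the other coefficients exceed a given integer. By Theorem 1, countably many such stopped pairs cover $\mathcal Z$. By the theorems of Girsanov and Dambis–Dubins–Schwarz, under an equivalent measure each stopped $\Delta$ is a Brownian motion run on the clock $\int\gamma_t^2\,dt$. This clock is a $C^1$ diffeomorphism.

We now use the following almost sure properties of Brownian motion [14, 16]. Its zero set is perfect, and has dimension $1/2$ in each open interval that it meets. The path takes both signs in every neighbourhood of a zero. The local time $\ell$ in Tanaka's formula is continuous and has the zero set as its support. Finally, the number of excursions longer than $\varepsilon$ up to any time, multiplied by $\sqrt{\pi\varepsilon/2}$, converges to $\ell$ at that time.

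Part (i) follows at once. So does (ii), since $\hat X$ alternates between $z^1$ and $z^2$ on any side of $\tau$ where zeros accumulate, and $z^1_\tau\ne z^2_\tau$.

Tanaka's formula applied to $M=\frac12(m^1+m^2-|\Delta|)$ gives (9) locally, with $L$ the local time of $\Delta$ at zero. These local measures agree on overlaps, because the other terms of (9) do not depend on the choice of branches. This proves (iii).

For (iv), cover $\mathcal Z\cap[t_0,t_1]$ by finitely many intervals with disjoint interiors, on each of which $\gamma$ is nearly constant. On each, apply the excursion count with $\varepsilon=\gamma^2\delta$, using the upper and lower bounds for $\gamma$. Then refine the cover. $\square$

**Remarks.** (i) The first equation in (10) is the Mortensen–Hijab equation. It holds on every branch, and so describes $\hat X$ off $\mathcal Z$. But once a tie has occurred, $\hat X$ has no càdlàg version, and its $q$-variation is infinite for every $q$. The variance $V$ stays locally bounded throughout, and it need not be large at a switch.

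(ii) Suppose that smooth interpolations $y^\nu$ converge locally uniformly to $Y$, and that an open interval $I$ meets $\mathcal Z$. The branches depend continuously on the data, and $\Delta$ changes sign infinitely often in $I$. So the number of switches in $I$ made by the filter with data $y^\nu$ tends to infinity.

## 5. Deciding whether the filter switches.

For $g\in L^2([0,T];\mathbb R^s)$, define the least cost of producing the output $g$:
$$\mathcal F_T(g)=\inf\{S_T(u,0):g(u,0)=g\}.$$
By weak compactness, the infimum is attained when it is finite.

**Theorem 3.** *Let $I\subset(0,\infty)$ be an open interval. Then $\mathcal Z$ meets $I$ with positive probability if and only if $\mathcal F_T$ fails to be convex for some $T\in I$.*

*Proof.* Suppose that there is a simple tie at $(T,y)$. The two outputs differ at time $T$, so by (6) the difference $\Delta$ of the two actions has non-zero derivative along some $k$. Approximate $y$ by a smooth path and correct it by a small multiple of $k$. This gives a simple tie at smooth data. By (3), some linear tilt of $\mathcal F_T$ then has exactly two minimizers, so $\mathcal F_T$ is not convex. With Theorem 1, this proves necessity.

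Now fix $T\in I$ with $\mathcal F_T$ not convex.

*Step 1: rough data with finitely many, but at least two, least-action paths.* Choose smooth $k_1,k_2,\dots$ whose derivatives are complete in $L^2[0,T]$. Let $E_d$ be the span of the first $d$ of them.

If $y+k$, with $k\in E_d$, has $d+3$ least-action paths, then we have $(d+3)n+d+2$ equations as in case (b) above. Counting the coordinates of $k$, there are $(d+3)n+d$ unknowns. The proof of Theorem 1 therefore shows that almost every $y$ is *good*: it is rough, and each $y+k$ with $k\in\bigcup_dE_d$ has finitely many least-action paths.

Suppose that the least-action path were unique for all these data. Let $P_d$ be the projection onto the derivatives of $E_d$. For good $y$, consider
$$\mathcal G(\zeta)=\inf\{S_T(u,y):P_d\,g(u,y)=\zeta\}.$$
This function is lower semicontinuous and superlinear. By (3), each of its linear tilts has a unique minimizer.

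Such a function is convex. Indeed, a point in the relative interior of the domain of its convex envelope is a convex combination of minimizers of one tilt, and so is that minimizer. The function thus agrees with its envelope on the relative interior, and by lower semicontinuity it agrees everywhere.

Take good $y_d\to0$, any two paths $u^0,u^1$, and $\theta\in(0,1)$. Convexity gives $u_d$ with
$$S_T(u_d,y_d)\le(1-\theta)S_T(u^0,y_d)+\theta S_T(u^1,y_d),$$
whose output has the same projection under $P_d$ as the corresponding combination of the two outputs. A weak limit point of the $u_d$ shows that $\mathcal F_T$ is convex, a contradiction. So some rough $y^*$ has least-action paths $x^1,\dots,x^K$ with $2\le K<\infty$.

*Step 2: a simple tie.* By Lemma 2, the outputs $g^1,\dots,g^K$ are affinely independent. Choose $k$ with $\langle\dot k,g^1\rangle>\langle\dot k,g^j\rangle$ for all $j>1$, and take $\theta>0$ small. By (C), every least-action path for data on the segment $y^*+[-\theta,\theta]k$ is close to one of the $x^j$. By (3), those for $y^*+\theta k$ are all close to $x^1$, while none of those for $y^*-\theta k$ is.

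By (C), these statements persist when $y^*$ is replaced by any nearby $y$. The segment is connected, so it then contains data with at least two least-action paths. Now apply the last sentence of Lemma 3, with the position on the segment as an extra unknown. For almost every $y$, none of the configurations (a), (b), (c) occurs on the segment at horizon $T$. Hence there is a simple tie at some $(T,\bar y)$.

*Step 3: a switch.* Continue $\bar y$ smoothly past $T$. By (7),
$$\dot\Delta=-\big(h(z^1)-h(z^2)\big)\cdot\dot y+O(1).$$
Move the data a short distance at high speed along $h(z^1_T)-h(z^2_T)$, and then three times as far back. This makes $\Delta$ negative and then positive within $I$, while the least-action paths stay on the two branches. The same is true for all nearby data, which form a set of positive Wiener measure. Each of them has a tie in $I$. $\square$

**Example 1.** Take the classical scalar model, with $n=s=1$ and $\kappa=0$, and any drift $b$. Suppose that $h'>0$, and that $h''$ is integrable and not identically zero; for instance $h=\tanh$. *Then (O) holds, and the filter switches with positive probability in every open time interval.*

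To check (O), use the coordinate $\xi=\int_0^x dx'/h'(x')$, which ranges over $\mathbb R$, and write $h=f(\xi)$. By (5), $\mathcal A_0$ contains every derivative of $f$. Since $f'=h'^2$, the function $f''$ is integrable and non-zero. A finitely supported distribution $\Lambda$ which annihilates $\mathcal A_0$ annihilates every translate of $f''$, by analyticity. The Fourier transform of $\Lambda$ is entire, and it vanishes on a non-empty open set. So $\Lambda=0$, and (O) holds with $\mathbb L=\{0\}$.

For the convexity, put $\rho=(h'\circ h^{-1})^2$. For $g$ with values in a compact part of the range of $h$,
$$\mathcal F_T(g)=\frac1{2\Sigma}\int_0^T\frac{\dot g^2}{\rho(g)}\,dt+O\big(1+\|\dot g\|_{L^1}\big).$$
The function $\rho$ is not concave. If it were and $h$ had range $\mathbb R$, it would be constant. If it were and the range had a finite end, then $h^{-1}=\int dg/\sqrt\rho$ would be bounded near that end.

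So there are levels $g_\pm$, with midpoint $\bar g$, such that $\rho(\bar g)<\bar\rho:=\frac12(\rho(g_+)+\rho(g_-))$. Let $\psi$ be a sawtooth with slopes $\pm1$ and amplitude at most $R^{-2}$. The outputs $g_\pm+R\rho(g_\pm)\psi$ have average cost $TR^2\bar\rho/(2\Sigma)+O(R)$. Their midpoint costs $TR^2\bar\rho^2/(2\Sigma\rho(\bar g))+O(R)$, which is larger when $R$ is large. Thus $\mathcal F_T$ is not convex for any $T>0$.

**Example 2.** In Examples 3 and 4 of [17], the hidden diffusion has covariance $\Sigma_0$ and drift
$$b_0(x)_i=-12\sin\omega x_i,\qquad\omega=2\pi/5.$$
The observation $\bar Y$ is $v\cdot X$ plus an independent Ornstein–Uhlenbeck process with unit volatility and rate $\lambda=0.05$. The two cases are
$$n=1,\ v=1,\ \Sigma_0=9\qquad\text{and}\qquad n=2,\ v=(1,2),\ \Sigma_0=\begin{pmatrix}0.9&0.27\\0.27&0.9\end{pmatrix}.$$
We take the law of $X_0$ given $\bar Y_0$ to be a non-degenerate Gaussian. *In both cases (O) holds, and the filter switches with positive probability in every sufficiently late open interval.*

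Put $c^2=1+v\cdot\Sigma_0v$ and $cY_t=\bar Y_t-\bar Y_0+\lambda\int_0^t\bar Y_r\,dr$. This gives the form (1), with the same action, and with
$$h=v\cdot(b_0+\lambda x)/c,\qquad\kappa=\Sigma_0v/c,\qquad b=b_0-\kappa h,\qquad\Sigma=\Sigma_0-\kappa\kappa^{\top}.$$
Since $\Sigma^{-1}\kappa=cv$, the output is $H_1=c\,v\cdot(\dot u+\lambda x)$. Hypothesis (O) is checked in Appendix B.

At the constant output $c\lambda l$,
$$\mathcal F_T=\tfrac12\lambda^2l^2T+\inf\Big\{\varphi(x_0)+\tfrac12\int_0^T|\Sigma_0^{-1/2}(\dot x-b_0(x))|^2dt\Big\},$$
where the infimum is over paths with $v\cdot x_t-l$ proportional to $e^{-\lambda t}$. For $l=0$ and $l=5/2$ the path can rest at a zero of $b_0$, so the infimum is bounded in $T$.

Now take $l=5/4$. Since $b_0$ is the gradient of a bounded function, $\int|\dot x-b_0|^2\ge\int|b_0|^2-C$. Moreover
$$|b_0(x)|^2\ge\frac{144\sin^2(\omega v\cdot x)}{|v|^2},\qquad\int_0^T\sin^2(\omega v\cdot x_t)\,dt\ge T-C\log(2+|x_0|).$$
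So the infimum is at least $8T-C$ in both cases. The term $\frac12\lambda^2l^2T$ at the midpoint falls short of its average at the two ends by less than $0.002\,T$. Hence $\mathcal F_T$ is not convex for large $T$.

## 6. Conclusions.

Under (O), the least-action filter is well defined outside a closed null set of times. Its second-order analysis never breaks down, and at the exceptional times it has exactly two values. Where it switches at all, it switches on a set of dimension $1/2$, at a rate measured by the local time in (9). In Example 1 an arbitrarily slight curvature of the sensor is enough to make this possible.

The proofs use constant diffusion coefficients and the symmetry of $h'\kappa$, which together make the action continuous in the data. We have not treated models in which it also depends on the Lévy area of the observations. Theorem 3 gives switching with positive probability, and we have not shown that a stationary model must eventually switch.

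## Appendix

### A. Proof of Lemma 3.

We first show that the graph of $Y$ over $[0,T]$, for an integer $T$, almost surely has zero two-dimensional Hausdorff measure.

Fix $\varepsilon>0$. Call a dyadic interval $J$ *quiet* if the oscillation of $Y$ on it is at most $\varepsilon\sqrt{|J|}$. This has a positive probability which does not depend on $J$. By the zero-one law, a fixed time almost surely lies in infinitely many quiet intervals.

Cover $[0,T]$ by the maximal quiet intervals with lengths between $2^{-m}$ and $\varepsilon^2$, together with the remaining intervals of length $2^{-m}$. The pieces of graph over the first family have squared diameters summing to at most $2\varepsilon^2T$. By Cauchy–Schwarz, the corresponding sum for the second family has expectation at most
$$C\int_0^T\mathbb P(t\text{ is not covered by the first family})^{1/2}\,dt,$$
which tends to zero as $m\to\infty$. As $\varepsilon$ is arbitrary, the claim follows.

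Now choose a space $E$ of smooth paths, of dimension $N+2$, on which $k\mapsto\partial_kF(w_0,t_0,y_0)$ is invertible. Write $Y=Y^\perp+k$, where $k$ is a non-degenerate Gaussian vector in $E$, independent of $Y^\perp$. Take $\mathcal U$ to be a small product of balls, on which this derivative varies little, and fix $Y^\perp$. By (8), any two zeros $(w,t,Y^\perp+k)$ and $(w',t',Y^\perp+k')$ of $F$ in $\mathcal U$ satisfy
$$|k-k'|\le C\big(|w-w'|+|t-t'|+|Y^\perp_t-Y^\perp_{t'}|\big).$$
So the set of $k$ which produce a zero is a Lipschitz image of a bounded subset of $\mathbb R^N\times\operatorname{graph}(Y^\perp)$.

The path $Y^\perp$ differs from $Y$ by a smooth path. Its graph can therefore be covered by sets of diameters $r_i$ with $\sum r_i^2$ arbitrarily small. For each $i$, cover the range of $w$ by $Cr_i^{-N}$ balls of radius $r_i$. The image then has volume at most $C\sum r_i^2$, so it is Lebesgue null. Since $k$ has a density given $Y^\perp$, the lemma follows.

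When $t$ is fixed, the set is a Lipschitz image in $\mathbb R^{N+2}$ of a subset of $\mathbb R^{N+1}$, and is again null. $\square$

### B. Hypothesis (O) in Example 2.

We allow complex linear combinations. Direct calculation gives
$$K:=\{H_0,H_1\}-\lambda H_1=\mu\cdot p+\frac{v\cdot b_0'b_0-\lambda^2\,v\cdot x}{c},\qquad\mu=\frac{(\Sigma_0b_0'-b_0'\Sigma_0)v}{c}.\tag{11}$$
Note that $\mu\cdot v=0$.

*The case $n=1$.* Here $\mu=0$, and $cK=72\omega\sin2\omega x-\lambda^2x$ belongs to $\mathcal A_0$. Brackets with $H_1$ differentiate in $x$, so $e^{\pm2i\omega x}\in\mathcal A_0$. By (5), $\mathcal A_0$ contains $e^{2im\omega x}$ for all integers $m$. So (O1) holds with $\mathbb L=\frac52\mathbb Z$.

*The case $n=2$.* Here $\mu$ is a non-zero multiple of $(\cos\omega x_1-\cos\omega x_2)\,(2,-1)$. Put $q=p+\nabla\Xi$, where
$$\Xi=\frac{12}{c\omega}\sum_i\frac{v_i}{\kappa_i}\cos\omega x_i+\frac{\lambda(v\cdot x)^2}{2c\,v\cdot\kappa}.$$
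Then $\kappa\cdot\nabla\Xi=h$, so in the variables $(x,q)$ the bracket with $H_1$ is $\kappa\cdot\nabla_x$.

In these variables, $K$ is a linear function of $x$ plus terms with frequencies $\omega m$, where $m$ is one of $\pm e_j$, $\pm2e_j$, $\pm e_1\pm e_2$. The terms with $m=\pm e_j$ are non-zero multiples of $e^{\pm i\omega x_j}(2q_1-q_2)$. The term with $m=(1,1)$ comes only from $\mu\cdot\nabla\Xi$, and its coefficient is a non-zero multiple of $\kappa_1^{-1}+\kappa_2^{-1}$.

Since $\kappa$ is proportional to $(1.44,\,2.07)$, the numbers $m\cdot\kappa$ are distinct and non-zero. Polynomials in $\kappa\cdot\nabla_x$ therefore isolate the terms, and each of them lies in $\mathcal A$. Now
$$\{e^{\pm i\omega x_j}(2q_1-q_2),\,e^{i\omega m\cdot x}\}=i\omega(2m_1-m_2)\,e^{i\omega(m\pm e_j)\cdot x}.$$
Starting from $m=(1,1)$, we obtain $e^{i\omega m\cdot x}\in\mathcal A_0$ throughout the quadrant $m_1\ge1$, $m_2\le1$.

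A distribution supported on points $z_j$ sends this function to $\sum_jR_j(m)e^{i\omega m\cdot z_j}$, where the $R_j$ are polynomials. If the $z_j$ are distinct modulo $5\mathbb Z^2$, such a sum vanishes on a quadrant only when every $R_j$ is zero. So (O1) holds with $\mathbb L=5\mathbb Z^2$.

*Condition (O2).* Suppose that two shots differ by $d\in\mathbb L$ on an interval. Their values of $H_1$ differ there by the constant $c\lambda\,v\cdot d$. Since $dH_1=\{H_0,H_1\}\,dt$, their values of $\{H_0,H_1\}$ agree.

Their values of $\mu\cdot p$ also agree. For $n=1$ this is trivial. For $n=2$, the function $\mu$ is periodic and the two momenta differ by a multiple of $v$. Thus (11) gives
$$\lambda^2(c-c^{-1})\,v\cdot d=0,$$
and so $v\cdot d=0$. For $n=1$ this means $d=0$.

For $n=2$ it means that translation by $d$ preserves $b$ and $h$. The two shots then have the same momentum, and differ by $d$, at all times. The initial condition gives $\nabla\varphi(x_0+d)=\nabla\varphi(x_0)$, and again $d=0$. $\square$
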